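\documentclass[twocolumn,pra,aps,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\IG}{\mathcal{I}}
\newcommand{\coh}{\chi_{\mathrm{coh}}}
\newcommand{\Fas}{F_{\mathrm{as}}}
\newcommand{\ket}[1]{|#1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Mutual and Holevo Information Ordered by Local Precision\\ under Log-Concave Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that local precision orders estimation schemes by the number of bits they return. Suppose that, at all parameter values, one regular scheme has Fisher matrix at most $G$ and another has an unbiased estimator with covariance at most $(2G)^{-1}$. Then, for every log-concave prior, the second yields at least as much mutual information as the first. This holds for any number of parameters, with no additive term and no asymptotic limit. It encloses any scheme obeying both kinds of bound between two Gaussian channels. For the same priors, states with quantum Fisher matrix at most $G$ carry no more Holevo information than coherent states with matrix $2G$, and unbiased observables give a lower bound even when they are incompatible. We apply the results to arbitrarily many noisy qubit phase gates with standard scaling. For log-concave priors on a window shorter than a period, and a mean number of uses above a fixed threshold, they determine the optimal mutual information up to a factor of about two in the number of uses.
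\end{abstract}

\maketitle

An estimation scheme can be judged locally, by its Fisher information (FI) and the variance of its unbiased estimators, or globally, by the mutual information (MI) between parameter and outcome. With a fixed number of parameters and many repetitions the two judgments agree, because the scheme then behaves like a Gaussian channel with the same FI~\cite{clarke,brunel}. Images, waveforms and sensor arrays often lie outside this regime. They have very many parameters, and in most directions the prior is narrower than the resolution of the experiment.

G\'orecki, Lu, Macchiavello and Maccone~\cite{gorecki} proposed to transfer local results to MI by nonasymptotic inequalities. For one parameter with any prior on an interval, they bounded MI and Holevo information by $\ln(1+\frac12\int\sqrt F\,d\phi)$; see also~\cite{lu}. They pointed to two obstacles to a fuller transfer. First, the inequalities of Efroimovich~\cite{efroimovich} and van Trees~\cite{gill} contain the FI of the prior, which is infinite for a uniform prior. Second, upper bounds cannot show that any number of bits is attainable. A large FI does not show it either, since a N00N state returns at most one bit.

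Here we overcome both obstacles for log-concave priors, in any dimension, when the local bounds hold uniformly in the parameter. These priors include Gaussians, exponentials and uniform distributions on convex sets. The main result compares two schemes directly: if one has half the variance that the Cram\'er-Rao bound allows the other, it returns at least as many bits. Choosing either scheme to be Gaussian gives an upper or a lower bound. We then prove a quantum version and use it to show that the known limits on FI in noisy phase estimation govern MI from both sides.

The proof is a maximum principle. We take the prior for which the comparison would fail most, and split it into two log-concave priors for which it fails more on average. The splitting direction comes from the estimate behind the sharp thin-shell inequality of convex geometry~\cite{chenklartag,letwin}.

\medskip
{\it Comparing two schemes.---}
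The parameter $\phi\in\mathbb R^d$ is a value of a random vector $\Phi$ with density $p$. We assume that $\ln p$ is concave, and write $\Omega$ for the interior of the support and $\Sigma$ for the covariance. Matrices $G$ and $V$ are positive definite, and matrix inequalities are between quadratic forms. Information is in nats.

For a statistic $T$ of the outcome, let $\langle T\rangle_\phi$ and $\Var_\phi T$ be its mean and variance at $\phi$. We call a scheme \emph{regular} if $\langle T\rangle_\phi$ is continuously differentiable on $\Omega$ for every bounded $T$. It has \emph{FI at most $G$} if it is regular and
\begin{equation}\label{eq:F}
(v\cdot\nabla\langle T\rangle_\phi)^2\le (v^{\mathsf T}Gv)\,\Var_\phi T
\end{equation}
for all bounded $T$, all $v\in\mathbb R^d$ and all $\phi\in\Omega$. This is the variational form of $F(\phi)\le G$, where $F_{ij}=\sum_x\partial_ip(x|\phi)\,\partial_jp(x|\phi)/p(x|\phi)$.

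A scheme is \emph{unbiased with covariance at most $V$} if it has an estimator $\tilde\phi$ with
\begin{equation}\label{eq:U}
\langle\tilde\phi\rangle_\phi=\phi,\qquad \mathrm{Cov}_\phi\,\tilde\phi\le V\qquad(\phi\in\Omega),
\end{equation}
whose distribution is weakly continuous in $\phi$. The continuity is automatic for regular schemes.

\begin{theorem}\label{thm:main}
Let the scheme with outcome $X$ have FI at most $G$, and let the scheme with outcome $Y$ be unbiased with covariance at most $(2G)^{-1}$. If the prior is log-concave, then
\begin{equation}\label{eq:main}
I(X,\Phi)\le I(Y,\Phi).
\end{equation}
\end{theorem}

The two schemes may be otherwise unrelated. Nothing is assumed about likelihood ratios, higher moments or the smoothness of the prior. The proof uses the following geometric fact, derived from~\cite{chenklartag,letwin} in App.~\ref{app:direction}. By a log-concave measure we mean one with a log-concave density on some affine subspace, possibly a single point.

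\begin{lemma}\label{lem:direction}
Let $\nu$ be a compactly supported log-concave probability measure with mean $\bar\phi$, not a point mass. There is a unit vector $e$ such that $u(\phi)=e\cdot(\phi-\bar\phi)$ has variance $\lambda>0$ and
\begin{equation}\label{eq:direction}
(\E_\nu[uf])^2\le2\lambda^2\,\E_\nu|\nabla f|^2
\end{equation}
for every real $f$ that is continuously differentiable near the support of $\nu$.
\end{lemma}

\textit{Proof of Theorem~\ref{thm:main}.}
A linear change of parameters makes $G=\openone$. By data processing we may take $Y=\tilde\phi$. We may also assume that $X$ takes finitely many values, since MI is the supremum over finite coarse-grainings and these preserve~(\ref{eq:F}). Finally, fix $0<\gamma<1$ and replace $X$, with probability $1-\gamma$, by a uniformly random symbol. This multiplies $\nabla\langle T\rangle_\phi$ by $\gamma$ and leaves at least a fraction $\gamma$ of the variance, so now
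\begin{equation}\label{eq:gamma}
|\nabla\langle T\rangle_\phi|^2\le\gamma\,\Var_\phi T.
\end{equation}
The original MI is recovered as $\gamma\to1$.

Let $J_1(\nu)$ and $J_2(\nu)$ be the MI of the two schemes under a prior $\nu$. Fix a compact convex $K\subset\Omega$. The log-concave probability measures on $K$ form a weakly compact set~\cite{borell}. On this set $J_1$ is continuous. The functional $J_2$ is lower semicontinuous, because the joint law of $(\Phi,Y)$ is weakly continuous in $\nu$ and relative entropy is lower semicontinuous. Hence $J_1-J_2$ attains its maximum at some $\nu$.

Suppose that the maximum is positive. Then $J_2(\nu)$ is finite and $\nu$ is not a point mass. Take $u$ and $\lambda$ from Lemma~\ref{lem:direction}. For small $t>0$ the functions $1\pm tu$ are positive and affine on $K$, so
\begin{equation}
\nu_\pm=(1\pm tu)\,\nu
\end{equation}
are log-concave probability measures. Drawing a fair sign $s$, and then $\Phi$ from $\nu_s$, produces the prior $\nu$. By the chain rule, the differences
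\begin{equation}\label{eq:gap}
\Delta_i=J_i(\nu)-\tfrac12J_i(\nu_+)-\tfrac12J_i(\nu_-)
\end{equation}
are $\Delta_1=I(X,s)$ and $\Delta_2=I(Y,s)$. Since $\nu$ is a maximizer,
\begin{equation}\label{eq:max}
\Delta_1\ge\Delta_2.
\end{equation}

We show that the opposite holds. Given $X$, the sign has mean $t\,\E[u|X]$. A sign with mean $z$ has entropy $\ln2-\ell(z)$, where $\ell(z)=z^2/2+O(z^4)$ and $\ell(z)\ge z^2/2$. Therefore
\begin{equation}\label{eq:expand}
\Delta_1=\tfrac{t^2}{2}b_X+O(t^4),\qquad\Delta_2\ge\tfrac{t^2}{2}b_Y,
\end{equation}
with $b_X=\E(\E[u|X])^2$ and $b_Y=\E(\E[u|Y])^2$.

Put $T=\E[u|X]$ and $f(\phi)=\langle T\rangle_\phi$. Then $b_X=\E[uT]=\E_\nu[uf]$, and also
\begin{equation}
b_X=\E T^2=\E_\nu f^2+\E_\nu\Var_\phi T
\ge\frac{b_X^2}{\lambda}+\frac{b_X^2}{2\gamma\lambda^2}.
\end{equation}
The first term is bounded by Cauchy-Schwarz, the second by~(\ref{eq:gamma}) and~(\ref{eq:direction}). Thus
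\begin{equation}\label{eq:bX}
b_X\le\frac{\lambda^2}{\lambda+1/(2\gamma)}.
\end{equation}
For the second scheme, $T'=e\cdot(\tilde\phi-\bar\phi)$ has $\E[uT']=\lambda$ and $\E T'^2\le\lambda+\frac12$. Cauchy-Schwarz gives
\begin{equation}\label{eq:bY}
b_Y\ge\frac{\lambda^2}{\lambda+1/2}>b_X.
\end{equation}
For small $t$ this contradicts~(\ref{eq:max}).

So $J_1\le J_2$ for all log-concave priors on $K$, including the prior $p_K$ obtained by conditioning $p$ on $K$. Concavity and nonnegativity of MI give $J_2(p)\ge p(K)J_2(p_K)\ge p(K)J_1(p_K)$. As $K$ increases to $\Omega$, the right side tends to $J_1(p)$, because $X$ takes finitely many values. $\square$

\medskip
{\it From local precision to global information.---}
Let $\IG(G)$ be the MI, under the same prior, of the Gaussian channel $\phi\mapsto\phi+Z$ with noise covariance $G^{-1}$. A scalar argument stands for a multiple of $\openone$. This channel has FI $G$ and is unbiased with covariance $G^{-1}$, so it can play either role in Theorem~\ref{thm:main}.

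\begin{corollary}\label{cor:two}
For a log-concave prior,
\begin{equation}\label{eq:two}
\IG(\tfrac12V^{-1})\le I(X,\Phi)\le\IG(2G).
\end{equation}
The left inequality holds if the scheme is unbiased with covariance at most $V$, and the right one if it has FI at most $G$.
\end{corollary}

Each side is within a factor 2, in its argument, of the best bound that its hypothesis permits, as the Gaussian channel itself shows. This is true separately for every log-concave prior. Moreover, $\IG(sG)$ is concave in $s$~\cite{guo}. If both hypotheses hold with $V=\kappa G^{-1}$, then
\begin{equation}
\frac{1}{2\kappa}\,\IG(G)\le I(X,\Phi)\le2\,\IG(G).
\end{equation}
Thus a scheme that comes uniformly within a constant factor of the variance $G^{-1}$ has the MI of a Gaussian channel, up to a constant factor. For example, toss each of $d$ coins $N$ times, with biases $\phi_j\in[\frac14,\frac34]$. Then $\IG(2N)\le I(X,\Phi)\le\IG(32N/3)$ for every log-concave prior on the biases, even for $N=1$.

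At the cost of another constant, the prior enters only through its covariance. Under the respective hypotheses of Corollary~\ref{cor:two},
\begin{equation}\label{eq:det}
\begin{split}
I(X,\Phi)&\ge\tfrac12\ln\det(\openone+\tfrac c2\Sigma V^{-1}),\\
I(X,\Phi)&\le\tfrac12\ln\det(\openone+2\Sigma G),
\end{split}
\end{equation}
where $c>0$ is the universal constant of the slicing theorem (App.~\ref{app:cov}).

\medskip
{\it Relation to earlier inequalities.---}
Consider a uniform prior on a cube, with $V=G^{-1}$ and $\Sigma G=\lambda\openone$ for small $\lambda$. Both bounds in~(\ref{eq:det}) are of order $d\lambda$. Efroimovich's upper bound is infinite. The bound for log-concave priors of Aras, Lee, Pananjady and Courtade~\cite[Theorem~2]{aras}, which is the closest earlier result, gives $d\sqrt\lambda$.

The usual lower bound replaces the posterior by a Gaussian, as in~\cite{brunel}. With the best linear estimator it gives $\frac12\ln\det(\openone+\Sigma V^{-1})$ minus the relative entropy between $p$ and the Gaussian with the same mean and covariance. For the cube this correction is $\frac d2\ln(\pi e/6)$, so the bound is empty for $\lambda<0.42$. Replacement of a channel by a Gaussian one with the same FI is also known asymptotically in particular high-dimensional models, such as low-rank matrix estimation~\cite{krzakala}.

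The earlier results are stronger in other respects. Ref.~\cite{gorecki} allows arbitrary priors in one dimension, and Refs.~\cite{efroimovich,aras} need only the average FI. In fixed dimension and at large FI, our factor 2 costs $\frac d2\ln2$ relative to the exact asymptotics~\cite{clarke}. Appendix~\ref{app:limits} shows that Theorem~\ref{thm:main} fails, with any constant in place of 2, if log-concavity is dropped or the FI is only bounded on average. It also shows that the constant cannot be lowered below $1.15$. We do not know its optimal value.

The method has two ancestors. Splitting a measure by affine weights is the basic step of Eldan's localization and its descendants~\cite{eldan,cheneldan}. The second variation of a difference of two MIs characterizes the ``less noisy'' order of channels~\cite{vandijk,makur}. That order requires a sign in every direction at every prior. The maximum principle needs only one direction at each log-concave prior.

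\medskip
{\it The bounds for Holevo information.---}
Let $\rho_\phi$ be states on a separable Hilbert space, with average $\bar\rho$ and Holevo information $\chi=\int p(\phi)S(\rho_\phi\|\bar\rho)\,d\phi$. The family has quantum Fisher information (QFI) at most $G$ if regularity and~(\ref{eq:F}) hold for all bounded observables $T$. This is the QFI of the symmetric logarithmic derivative~\cite{braunstein}.

The quantum reference scheme consists of the $d$-mode coherent states with real amplitudes $\frac12G^{1/2}\phi$. Its QFI is $G$. We write $\coh(G)$ for its Holevo information under the prior $p$.

\begin{theorem}\label{thm:quantum}
Let the prior be log-concave.

(a) If $\rho_\phi$ has QFI at most $G$, then
\begin{equation}\label{eq:qupper}
\chi\le\coh(2G)\le\sum_{i=1}^d g\Big(\frac{\sqrt{1+2\lambda_i}-1}{2}\Big),
\end{equation}
where $\lambda_i$ are the eigenvalues of $\Sigma G$ and $g(x)=(x+1)\ln(x+1)-x\ln x$.

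(b) Let $\rho_\phi$ be a continuous finite-dimensional family. Suppose that for every $v\in\mathbb R^d$ there is an observable $Q_v$ with $\langle Q_v\rangle_\phi=v\cdot\phi$ and $\Var_\phi Q_v\le v^{\mathsf T}Vv$ for all $\phi\in\Omega$. Then
\begin{equation}\label{eq:qlower}
\chi\ge\IG(\tfrac12V^{-1}).
\end{equation}
\end{theorem}
\textit{Proof.} This is given in App.~\ref{app:quantum}. $\square$

By (a), coherent states are the most informative encoding with a given bound on the QFI, up to a factor 2 in that bound. No classical Gaussian channel could take their place. Indeed, for a scalar Gaussian prior and $\lambda=\Sigma G\to0$, one has $\coh(G)\sim\frac\lambda4\ln\frac1\lambda$, whereas $\IG(sG)\sim s\lambda/2$.

In (b) the observables need not be jointly measurable. As an example, take $N$ copies of an unknown state $\rho$, parametrized by its components along traceless observables $E_i$ with $\tr E_iE_j=\delta_{ij}$. Let $Q_v$ be the average of $v\cdot E$ over the copies. For any log-concave prior supported on states with $\|\rho\|\le r$, we obtain $\chi\ge\IG(N/(2r))$. This holds even when $N$ is much smaller than the dimension.

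\medskip
{\it Application to noisy phase estimation.---}
Let $\Lambda_\varphi$ be the qubit gate $U_\varphi=\mathrm{diag}(1,e^{i\varphi})$ followed by a fixed finite-dimensional noise channel. Define
\begin{equation}\label{eq:Fas}
\Fas=4\min\{\|\dot W^\dagger\dot W\|:\ W^\dagger\dot W=0\},
\end{equation}
where $W_\varphi$ runs over smooth Stinespring isometries of $\Lambda_\varphi$, evaluated at a given phase. The value does not depend on that phase. We assume that the constraint can be met and that $\Fas>0$, which is the case of standard scaling. Then $n$ uses give QFI at most $n\Fas$~\cite{ddm}. Zhou and Jiang proved that $n$ parallel uses with an ancilla attain $(1-o(1))n\Fas$~\cite{zhou}. For the dephasing and erasure models of~\cite{gorecki}, $\Fas=\eta/(1-\eta)$.

Now take $d$ such gates, with unknown phases $\phi_1,\dots,\phi_d$. A \emph{strategy with budget $N$} first draws a random finite schedule of gate calls, in which each gate appears at most $N$ times on average. It runs the schedule with arbitrary ancillas and joint operations between the calls, and ends with a measurement. Let $I_N$ be the supremum of the MI over these strategies.

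\begin{theorem}\label{thm:phases}
Fix a noise channel as above, $0<a<\pi$ and $0<\epsilon<\frac12$. There is $N_0$ such that, for all $N\ge N_0$, all $d$, and all log-concave priors supported in $[-a,a]^d$,
\begin{equation}\label{eq:phases}
\IG\big((\tfrac12-\epsilon)N\Fas\big)\le I_N\le\IG(2N\Fas).
\end{equation}
The upper bound holds for every $N$. The lower bound is achieved by a strategy that does not depend on the prior and treats the $d$ gates independently.
\end{theorem}
\textit{Proof.} This is given in App.~\ref{app:phases}. $\square$

The threshold $N_0$ depends on neither $d$ nor the prior. The theorem therefore covers strongly correlated phases and priors much narrower than $1/\sqrt N$, and it shows that the quantum enhancement contained in $\Fas$ is attainable in terms of MI. It also limits what collective strategies can add. In this setting, entanglement between different sensors and adaptation to the prior together save at most a factor $4+o(1)$ in the budget.

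\medskip
{\it Application to communication.---}
For a Gaussian input, Gaussian noise minimizes MI among additive noises with a given covariance~\cite{diggavi}. Corollary~\ref{cor:two} extends this to every log-concave input, with a loss of 3~dB that does not grow with the block length. If independent noise $Z$ has covariance $V$ and Fisher matrix $G$, then
\begin{equation}
\IG(\tfrac12V^{-1})\le I(\Phi+Z,\Phi)\le\IG(2G).
\end{equation}
The noise may be correlated between channel uses. For the left inequality it may also be discrete, or depend on the signal as allowed by~(\ref{eq:U}).

\medskip
{\it Conclusions.---}
Under a log-concave prior, a factor 2 in uniform local precision decides which of two schemes gives more MI, whatever the number of parameters. This yields the two-sided bounds~(\ref{eq:two}) and~(\ref{eq:det}), the quantum bounds~(\ref{eq:qupper}) and~(\ref{eq:qlower}), and the attainable limit~(\ref{eq:phases}) for noisy sensor arrays. The best constant in Theorem~\ref{thm:main} remains open, as does a comparison adapted to Fisher matrices that vary strongly with the parameter.

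\begin{thebibliography}{99}
\bibitem{clarke} B. S. Clarke and A. R. Barron, Jeffreys' prior is asymptotically least favorable under entropy risk, J. Stat. Plan. Inference \textbf{41}, 37 (1994).
\bibitem{brunel} N. Brunel and J.-P. Nadal, Mutual information, Fisher information, and population coding, Neural Comput. \textbf{10}, 1731 (1998).
\bibitem{gorecki} W. G\'orecki, X. Lu, C. Macchiavello, and L. Maccone, Mutual information bounded by Fisher information, arXiv:2403.10248.
\bibitem{lu} X. Lu, W. G\'orecki, C. Macchiavello, and L. Maccone, Number of bits returned by a quantum estimation, arXiv:2403.17345.
\bibitem{efroimovich} S. Yu. Efroimovich, Information contained in a sequence of observations, Probl. Inf. Transm. \textbf{15}, 24 (1979).
\bibitem{gill} R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound, Bernoulli \textbf{1}, 59 (1995).
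\bibitem{chenklartag} Y. Chen and B. Klartag, Digesting the proof of the sharp thin-shell inequality, arXiv:2607.23307.
\bibitem{letwin} B. Letwin, The KLS constant is $O(\log^{1/4}n)$, arXiv:2607.24164.
\bibitem{borell} C. Borell, Convex measures on locally convex spaces, Ark. Mat. \textbf{12}, 239 (1974).
\bibitem{guo} D. Guo, S. Shamai, and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inf. Theory \textbf{51}, 1261 (2005).
\bibitem{aras} E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, A family of Bayesian Cram\'er-Rao bounds, and consequences for log-concave priors, arXiv:1902.08582.
\bibitem{krzakala} F. Krzakala, J. Xu, and L. Zdeborov\'a, Mutual information in rank-one matrix estimation, IEEE Information Theory Workshop (2016).
\bibitem{eldan} R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. \textbf{23}, 532 (2013).
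\bibitem{cheneldan} Y. Chen and R. Eldan, Localization schemes: a framework for proving mixing bounds for Markov chains, arXiv:2203.04163.
\bibitem{vandijk} M. van Dijk, On a special class of broadcast channels with confidential messages, IEEE Trans. Inf. Theory \textbf{43}, 712 (1997).
\bibitem{makur} A. Makur and Y. Polyanskiy, Comparison of channels: criteria for domination by a symmetric channel, IEEE Trans. Inf. Theory \textbf{64}, 5704 (2018).
\bibitem{braunstein} S. L. Braunstein and C. M. Caves, Statistical distance and the geometry of quantum states, Phys. Rev. Lett. \textbf{72}, 3439 (1994).
\bibitem{ddm} R. Demkowicz-Dobrza\'nski and L. Maccone, Using entanglement against noise in quantum metrology, Phys. Rev. Lett. \textbf{113}, 250801 (2014).
\bibitem{zhou} S. Zhou and L. Jiang, Asymptotic theory of quantum channel estimation, PRX Quantum \textbf{2}, 010343 (2021).
\bibitem{diggavi} S. N. Diggavi and T. M. Cover, The worst additive noise under a covariance constraint, IEEE Trans. Inf. Theory \textbf{47}, 3072 (2001).
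\bibitem{fathi} M. Fathi, Stein kernels and moment maps, Ann. Probab. \textbf{47}, 2172 (2019).
\bibitem{slicing} B. Klartag and J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, arXiv:2412.15044.
\bibitem{bobkov} S. Bobkov and M. Madiman, The entropy per coordinate of a random vector is highly constrained under convexity conditions, IEEE Trans. Inf. Theory \textbf{57}, 4940 (2011).
\bibitem{sharpentropy} OpenAI, A sharp entropy bound and the simplex inequality for isotropic constants, preprint (2026), github.com/openai/math.
\bibitem{lesniewski} A. Lesniewski and M. B. Ruskai, Monotone Riemannian metrics and relative entropy on noncommutative probability spaces, J. Math. Phys. \textbf{40}, 5702 (1999).
\bibitem{hsh} A. S. Holevo, M. Sohma, and O. Hirota, Capacity of quantum Gaussian channels, Phys. Rev. A \textbf{59}, 1820 (1999).
\bibitem{bngill} O. E. Barndorff-Nielsen and R. D. Gill, Fisher information in quantum statistics, J. Phys. A \textbf{33}, 4481 (2000).
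\bibitem{rhee} C.-H. Rhee and P. W. Glynn, Unbiased estimation with square root convergence for SDE models, Oper. Res. \textbf{63}, 1026 (2015).
\end{thebibliography}

\appendix

\section{The splitting direction: proof of Lemma~\ref{lem:direction}}
\label{app:direction}

We use the following known result. Let $\mu$ have mean zero, identity covariance and density $e^{-w}$ on a bounded open convex set, with $w$ convex and smooth near the closure of that set. Then there is a bounded symmetric matrix field $\tau_0$ such that
\begin{align}
\E_\mu[x f(x)]&=\E_\mu[\tau_0\nabla f],\label{eq:stein}\\
\E_\mu\tr(B\tau_0B\tau_0)&\le2\,\tr B^2\label{eq:HS}
\end{align}
for all smooth $f$ and all symmetric $B$. The field is the Hessian of the moment-map potential. Identity~(\ref{eq:stein}) is due to Fathi~\cite{fathi}; see also~\cite[Eq.~(23)]{chenklartag}. Inequality~(\ref{eq:HS}) is~\cite[Theorem~1.5]{chenklartag} for $B=\openone$ and~\cite[Theorem~2.5]{letwin} in general.

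To prove the lemma we may work in the affine hull of the support of $\nu$, since restricting $f$ to it can only shorten the gradient. The covariance $A$ of $\nu$ is then invertible.

Suppose first that $\nu$ has a density of the smooth kind above. Apply the result to $x=A^{-1/2}(\phi-\bar\phi)$ with $B=A$, and put $\tau=A^{1/2}\tau_0A^{1/2}$. This gives
\begin{equation}
\E_\nu[(\phi-\bar\phi)f]=\E_\nu[\tau\nabla f],\quad
\E_\nu\tr\,\tau^2\le2\,\tr A^2.
\end{equation}
In an orthonormal eigenbasis $Ae_i=\lambda_ie_i$, the inequality reads $\sum_i\E_\nu|\tau e_i|^2\le2\sum_i\lambda_i^2$. So some $e=e_i$, with $\lambda=\lambda_i$, satisfies $\E_\nu|\tau e|^2\le2\lambda^2$. Cauchy-Schwarz applied to $\E_\nu[uf]=\E_\nu[\tau e\cdot\nabla f]$ gives~(\ref{eq:direction}) for smooth $f$.

For general $\nu$, convolve with a Gaussian of covariance $\openone/n$ and condition on a fixed open ball containing the support. The resulting measures are of the smooth kind. They converge to $\nu$ weakly and in all moments. Along a subsequence their selected directions converge to a unit vector $e$, and the corresponding variances to $\lambda=e^{\mathsf T}Ae>0$. Inequality~(\ref{eq:direction}) passes to the limit for each smooth $f$. Uniform approximation of $f$ and $\nabla f$ on the support gives it for continuously differentiable $f$. $\square$

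\section{Obtaining the covariance bounds~(\ref{eq:det})}
\label{app:cov}

By Corollary~\ref{cor:two} it is enough to show that, for log-concave priors,
\begin{equation}
\tfrac12\ln\det(\openone+c\Sigma G)\le\IG(G)\le\tfrac12\ln\det(\openone+\Sigma G).
\end{equation}
The upper bound holds because Gaussians maximize entropy at fixed covariance.

For the lower bound we use the slicing theorem~\cite{slicing} in its entropic form~\cite{bobkov}. It gives a universal $c>0$ such that every log-concave vector with covariance $A$ has differential entropy $H\ge\frac12\ln\det(2\pi e\,cA)$. The preprint~\cite{sharpentropy} obtains the optimal value $c=e/(2\pi)$, which we do not need.

Choose coordinates with $G=\openone$ and $\Sigma=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_d)$. Define $r_i$ by $H(\Phi_i|\Phi_{<i})=\frac12\ln(2\pi e\,r_i\lambda_i)$. For $Y=\Phi+Z$, the entropy power inequality, applied conditionally, gives
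\begin{equation}
H(Y_i|Y_{<i})\ge H(Y_i|\Phi_{<i})\ge\tfrac12\ln[2\pi e(1+r_i\lambda_i)].
\end{equation}
Hence $\IG(\openone)\ge\frac12\sum_i\ln(1+r_i\lambda_i)$. By convexity in $\ln r_i$,
\begin{equation}
\ln(1+r_i\lambda_i)\ge\ln(1+c\lambda_i)+w_i\ln(r_i/c),
\end{equation}
where $w_i=c\lambda_i/(1+c\lambda_i)$ is nonincreasing in $i$. Each marginal $(\Phi_1,\dots,\Phi_k)$ is log-concave, so $\sum_{i\le k}\ln(r_i/c)\ge0$ for every $k$. Summation by parts gives $\sum_iw_i\ln(r_i/c)\ge0$, which proves the claim.

\section{The role of the assumptions}
\label{app:limits}

Each example uses $\IG(G)\le\frac12\tr\,\Sigma G$, which holds for any prior.

\textit{The constant.} Take $p(\phi)=e^{-\phi}$ on $\phi>0$ and a binary outcome with $p(1|\phi)=\sin^2(\sqrt G\phi/2)$. The FI is at most $G$. As $G\to0$,
\begin{equation}
\begin{split}
I(X,\Phi)&=\tfrac G4\big(\E[\Phi^2\ln\Phi^2]-2\ln2\big)+o(G)\\
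&=\tfrac G2(3-2\gamma_{\rm E}-\ln2)+o(G),
\end{split}
\end{equation}
where $\gamma_{\rm E}$ is Euler's constant. Thus $I(X,\Phi)\le\IG(sG)$ requires $s\ge3-2\gamma_{\rm E}-\ln2>1.15$.

\textit{The uniform bound.} Keep this prior. Let $p(1|\phi)$ be $0$ below $k$, $\sin^2((\phi-k)/2)$ on $[k,k+\pi]$, and $1$ above $k+\pi$. The average FI is $\bar F\le e^{-k}$. The outcome $1$ has probability at least $e^{-k-\pi}$, and it confines $\Phi$ to a set of prior probability $e^{-k}$. So $I(X,\Phi)\ge ke^{-k-\pi}$, which exceeds $\IG(s\bar F)$ for any fixed $s$ when $k$ is large.

\textit{Log-concavity.} Let the prior be uniform on the $d$ points $z_j=\sqrt2\pi e_j$, where $e_j$ are the coordinate vectors. These points are at distance $2\pi$ from one another. If $|\phi-z_j|<\pi$, the scheme reports $j$ with probability $\cos^2(|\phi-z_j|/2)$. In all other cases it reports a failure. Its FI is at most $\openone$ on all of $\mathbb R^d$, and $I(X,\Phi)=\ln d$. However, $\IG(s)\le s\pi^2$.

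\section{Holevo information: proof of Theorem~\ref{thm:quantum}}
\label{app:quantum}

The second variation of the von Neumann entropy is the Kubo-Mori metric, which can be much larger than the QFI. We write it as an average of simpler metrics, as in~\cite{lesniewski}, and compare the two schemes in each of them.

For $0\le\beta<1$ and an operator $O$, not necessarily Hermitian, put
\begin{equation}
\|O\|_{\rho,\beta}^2=\tfrac{1+\beta}{2}\tr(\rho O^\dagger O)+\tfrac{1-\beta}{2}\tr(\rho OO^\dagger).
\end{equation}
Let $\rho$ be a finite-dimensional state with eigenvalues $r_i$, and let $D$ be traceless, Hermitian and supported on the support of $\rho$. Cauchy-Schwarz in the eigenbasis of $\rho$ gives
\begin{equation}\label{eq:Fbeta}
\begin{split}
\mathcal F_\beta(\rho,D)&:=\sup_O\frac{|\tr DO|^2}{\|O\|_{\rho,\beta}^2}\\
&\phantom{:}=\sum_{i,j}\frac{2|D_{ij}|^2}{(1-\beta)r_i+(1+\beta)r_j},
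\end{split}
\end{equation}
with the sum restricted to the support. This sum is even in $\beta$. Its integral over $[0,1]$ is therefore $\sum_{ij}|D_{ij}|^2(\ln r_i-\ln r_j)/(r_i-r_j)$, which is minus the second derivative of $S(\rho+tD)$ at $t=0$. Hence
\begin{equation}\label{eq:hess}
S(\rho)-\tfrac12\sum_\pm S(\rho\pm tD)=\frac{t^2}{2}\int_0^1\mathcal F_\beta\,d\beta+o(t^2).
\end{equation}

We also need two facts about the norm. First, if $z=\tr\rho O$, then
\begin{equation}\label{eq:center}
\|O\|^2_{\rho,\beta}=|z|^2+\|O-z\|^2_{\rho,\beta}.
\end{equation}
Second, let $O=O_1+iO_2$ with $O_1,O_2$ Hermitian, and put $x_k=(\tr\rho O_k^2)^{1/2}$. Then
\begin{equation}\label{eq:realpart}
\begin{split}
\|O\|^2_{\rho,\beta}&=x_1^2+x_2^2+\beta\,\tr(\rho\, i[O_1,O_2])\\
&\ge x_1^2+x_2^2-2\beta x_1x_2\ge(1-\beta^2)x_1^2.
\end{split}
\end{equation}

\textit{Proof of (a).}
Normalize $G=\openone$. For a finite-rank projector $\Pi$, let $\mathcal T_\Pi$ be the channel that keeps $\Pi\rho\Pi$ and moves the remaining weight to an orthogonal flag state. Channels preserve~(\ref{eq:F}), by Kadison's inequality. As $\Pi$ increases to $\openone$, the Holevo information of $\mathcal T_\Pi(\rho_\phi)$ tends to $\chi$. This follows from data processing, lower semicontinuity of relative entropy and Fatou's lemma. So we may assume finite dimension. After mixing with the maximally mixed state, we may also assume~(\ref{eq:gamma}) with $\gamma<1$.

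Let $J_1(\nu)$ be the Holevo information of $\rho_\phi$. Let $J_2(\nu)$ be that of the coherent states $\sigma_\phi$ with amplitudes $\phi/\sqrt2$. For priors on a compact $K\subset\Omega$, $J_1$ is continuous and $J_2(\nu)=S(\E_\nu\sigma_\phi)$ is lower semicontinuous. The maximum principle and the limit $K\uparrow\Omega$ in the proof of Theorem~\ref{thm:main} apply unchanged. It remains to prove that $\Delta_1<\Delta_2$ for small $t$, with $u,e,\lambda$ from Lemma~\ref{lem:direction}.

The gap $\Delta_1$ is the left side of~(\ref{eq:hess}) with $\rho=\E_\nu\rho_\phi$ and $D=\E_\nu[u\rho_\phi]$. Given $O$, choose its phase so that $\tr DO$ is real. Let $O_1$ be its Hermitian part and $f(\phi)=\tr\rho_\phi O_1$, so that $\tr DO=\E_\nu[uf]$. Apply~(\ref{eq:center}) at $\rho_\phi$, then~(\ref{eq:realpart}) to the centered operator, and then~(\ref{eq:gamma}):
\begin{equation}
\begin{split}
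\|O\|^2_{\rho_\phi,\beta}&\ge f^2+(1-\beta^2)\Var_\phi O_1\\
&\ge f^2+\frac{1-\beta^2}{\gamma}|\nabla f|^2.
\end{split}
\end{equation}
The squared norm is linear in the state. Averaging over $\nu$ and using Cauchy-Schwarz and~(\ref{eq:direction}), we find
\begin{equation}
\|O\|^2_{\rho,\beta}\ge(\tr DO)^2\Big(\frac1\lambda+\frac{1-\beta^2}{2\gamma\lambda^2}\Big).
\end{equation}
Consequently $\Delta_1\le\frac{t^2}{2}b(\gamma)+o(t^2)$, where
\begin{equation}
b(\gamma)=\int_0^1\frac{\lambda^2\,d\beta}{\lambda+(1-\beta^2)/(2\gamma)}.
\end{equation}

For the coherent states, let $\hat a=\sum_je_j\hat a_j$ be the annihilation operator of the mode with components $e_j$ of $e$. Test with
\begin{equation}
O_\beta=\frac{(1+\beta)\hat a+(1-\beta)\hat a^\dagger}{\sqrt2}-e\cdot\bar\phi.
\end{equation}
Its mean in $\sigma_\phi$ is $u(\phi)$, and
\begin{equation}
\begin{split}
\|O_\beta-u(\phi)\|^2_{\sigma_\phi,\beta}
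&=\tfrac{(1+\beta)(1-\beta)^2}{4}+\tfrac{(1-\beta)(1+\beta)^2}{4}\\
&=\tfrac{1-\beta^2}{2}.
\end{split}
\end{equation}
For $\sigma=\E_\nu\sigma_\phi$ and $D'=\E_\nu[u\sigma_\phi]$, the ratio in~(\ref{eq:Fbeta}) at $O_\beta$ is therefore $\lambda^2/(\lambda+(1-\beta^2)/2)$. This is the integrand of $b(1)$.

To justify the use of unbounded operators, let $\Pi_n$ project onto at most $n$ photons. Apply $\mathcal T_{\Pi_n}$ and test with $\Pi_nO_\beta\Pi_n$. On coherent vectors this operator and its adjoint converge to $O_\beta$ and $O_\beta^\dagger$, uniformly for $\phi\in K$, because the photon number is Poisson with bounded mean. The support condition in~(\ref{eq:Fbeta}) holds since $u$ is bounded. By Fatou's lemma,
\begin{equation}
\liminf_{n\to\infty}\int_0^1\mathcal F_\beta(\mathcal T_{\Pi_n}\sigma,\mathcal T_{\Pi_n}D')\,d\beta\ge b(1)>b(\gamma).
\end{equation}
Fix $n$ for which the integral exceeds $b(\gamma)$. The gap $\Delta_2$ is the Holevo information of the two equiprobable states $\sigma\pm tD'$, so truncation cannot increase it. Equation~(\ref{eq:hess}) now gives $\Delta_2>\Delta_1$ for small $t$. This proves $\chi\le\coh(2G)$.

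Under the prior $p$, the average coherent state has position covariance $\frac12(\openone+2\Sigma)$, momentum covariance $\frac12\openone$ and no cross terms. Its symplectic eigenvalues are $\frac12\sqrt{1+2\lambda_i}$. Gaussian states maximize entropy at fixed covariance~\cite{hsh}, which gives the second inequality in~(\ref{eq:qupper}).

\textit{Proof of (b).}
Normalize $V=\frac12\openone$. Repeat the proof of Theorem~\ref{thm:main}, with the Gaussian channel of FI $\openone$ as the first scheme and with $J_2$ the Holevo information of $\rho_\phi$. The functional $J_2$ is continuous, and the bound~(\ref{eq:bX}) is unchanged. For the second scheme, test~(\ref{eq:Fbeta}) with the Hermitian operator $O=Q_e-e\cdot\bar\phi$. It has $\tr DO=\lambda$ and $\|O\|^2_{\rho,\beta}\le\lambda+\frac12$ for every $\beta$. By~(\ref{eq:hess}),
\begin{equation}
\Delta_2\ge\frac{t^2}{2}\,\frac{\lambda^2}{\lambda+1/2}+o(t^2).
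\end{equation}
This replaces~(\ref{eq:bY}) and gives the same contradiction. $\square$

\section{Noisy phase gates: proof of Theorem~\ref{thm:phases}}
\label{app:phases}

\textit{Upper bound.}
We adapt the argument of~\cite{ddm} to several gates. Fix $\phi$ and a schedule in which gate $j$ is called $n_j$ times and the $l$th call goes to gate $j(l)$. Purify all operations, using for each gate a dilation that attains~(\ref{eq:Fas}) at $\phi_j$. The derivative of the final vector in the direction $v$ is
\begin{equation}
\ket{\dot\Psi}=\sum_lv_{j(l)}\ket{\Psi_l},
\end{equation}
where $\ket{\Psi_l}$ has $\dot W$ in place of $W$ at call $l$. These vectors are orthogonal: in the overlap of two of them, the later of the two calls contributes $W^\dagger\dot W=0$. Hence $4\|\dot\Psi\|^2\le\Fas\sum_jn_jv_j^2$, and
\begin{equation}
(v\cdot\nabla\langle T\rangle_\phi)^2\le\Big(\Fas\sum_jn_jv_j^2\Big)\Var_\phi T
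\end{equation}
for every bounded statistic of the final measurement.

Now average over the schedule. Dominated convergence gives regularity. Cauchy-Schwarz and the law of total variance give~(\ref{eq:F}) with $G=N\Fas\openone$. Corollary~\ref{cor:two} then gives the upper bound.

\textit{Lower bound.}
Fix $\kappa>0$ with $1/(2+4\kappa)\ge\frac12-\epsilon$. For all large $N$ we construct an estimator of a single phase that has budget $N$, is exactly unbiased on $[-a,a]$, and has variance at most $(1+2\kappa)/(N\Fas)$ there. Applied independently to the $d$ gates, it satisfies~(\ref{eq:U}) with this multiple of $\openone$ as $V$. Corollary~\ref{cor:two} then proves the theorem. The construction involves only one gate, so $N_0$ depends on neither $d$ nor the prior.

\textit{Step 1: estimating harmonics.}
Since $\Fas>0$, the gate depends on $\varphi$. So some input and observable have mean $A+B\cos(\varphi-\varphi_0)$ with $B\ne0$. Precede the gate by $U_\alpha$, with $\alpha$ known and uniformly random, and multiply the outcome by $2e^{-i(\alpha-\varphi_0)}/B$. One call then gives a variable $\zeta$ with mean $e^{i\varphi}$ and $|\zeta|^2\le M$, for a fixed integer $M$.

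For $k\ge1$, let $\zeta_k$ be a product of $k$ independent averages, each of $kM$ copies of $\zeta$. Let $\zeta_{-k}$ be its complex conjugate. For $k\neq0$ this costs $Mk^2$ calls, and
\begin{equation}\label{eq:harmonic}
\E\zeta_k=e^{ik\varphi},\qquad\E|\zeta_k|^2\le(1+1/|k|)^{|k|}<3.
\end{equation}

\textit{Step 2: an efficient estimator on the circle.}
We use the standard two-stage method~\cite{bngill}. By~\cite{zhou}, there are an $n$-call probe and a bounded observable $T$ whose mean $m(\varphi)$ satisfies $m'(0)>0$ and $\Var_0T/m'(0)^2<(1+\kappa)/(n\Fas)$. Choose $\delta>0$ with $a+3\delta<\pi$, so small that $m'>0$ on $[-\delta,\delta]$ and
\begin{equation}
\frac{\max_{|\varphi|\le\delta}\Var_\varphi T}{\min_{|\varphi|\le\delta}m'(\varphi)^2}\le\frac{1+\kappa}{n\Fas}.
\end{equation}

First average $\lceil\sqrt N\rceil$ copies of $\zeta$, and let $\varphi_1$ be the argument of the average. By Hoeffding's inequality, $\varphi_1$ is within $\delta$ of $\varphi$ modulo $2\pi$, except with probability $o(1/N)$, uniformly in $\varphi$. Then precede each call by $U_{-\varphi_1}$ and measure $T$ on $\lfloor(N-3\sqrt N)/n\rfloor$ independent probes. Clip the sample mean to $m([-\delta,\delta])$, apply $m^{-1}$, and add $\varphi_1$. The error, taken in $[-\pi,\pi)$, has mean square at most $(1+\kappa+o(1))/(N\Fas)$. Its modulus exceeds $2\delta$ with probability $o(1/N)$.

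Run this whole procedure with a known uniformly random phase offset, which is subtracted at the end. The law of the error then does not depend on $\varphi$, and we can subtract its mean. The output is $\varphi+\xi$ modulo $2\pi$, where
\begin{equation}
\begin{gathered}
\E\xi=0,\qquad\Pr(|\xi|>3\delta)=o(1/N),\\
\E\xi^2\le\frac{1+\kappa+o(1)}{N\Fas}.
\end{gathered}
\end{equation}

\textit{Step 3: removing the bias.}
Fix a smooth real $2\pi$-periodic function $h(x)=\sum_kh_ke^{ikx}$ with $h(x)=x$ for $|x|\le a+3\delta$. For $|\varphi|\le a$, the estimator $h(\varphi+\xi)$ has mean square error at most $\E\xi^2+o(1/N)$. Its bias is $\sum_{k\ne0}c_ke^{ik\varphi}$, with known coefficients
\begin{equation}
c_k=h_k(\E e^{ik\xi}-1),\qquad|c_k|\le\tfrac12k^2|h_k|\,\E\xi^2.
\end{equation}
We remove it by sampling a single term of the series, as in~\cite{rhee}. Draw $k\ne0$ in advance, with probability $q_k\propto k^{-4}$. Obtain $\zeta_k$ from fresh calls and output
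\begin{equation}
\tilde\varphi=h(\varphi+\xi)-\mathrm{Re}\,(c_k\zeta_k/q_k).
\end{equation}
By~(\ref{eq:harmonic}) this is exactly unbiased on $[-a,a]$. The correction is independent of the first term. Its second moment is at most $3\sum_k|c_k|^2/q_k=O(N^{-2})$, because $h_k$ decays faster than any power. It costs $M\sum_kq_kk^2=O(1)$ calls on average.

For large $N$ the mean number of calls is therefore at most $N$, and the variance is at most $(1+2\kappa)/(N\Fas)$. The law of $\tilde\varphi$ is continuous in $\varphi$, since it is a fixed mixture of laws produced by finitely many calls. $\square$

\end{document}
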